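\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[sort,numbers]{natbib}

\newcommand{\BR}{\mathbb{R}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}

\title{Posterior Contraction of Bayesian Fusion via Change of Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Song and Cheng showed that a heavy-tailed shrinkage prior on successive differences recovers a piecewise constant Gaussian mean at the oracle rate, up to a logarithmic factor, when the noise variance is unknown. We give a short, self-contained proof of their theorem. A slight inflation of the variance shows that the true density of the data is bounded everywhere by a multiple of the Bayesian marginal density. It follows that a posterior draw has few large jumps, and that its standardized residual obeys the same bounds as Gaussian noise. Two applications of the triangle inequality finish the proof. No test function is constructed, and no concentration inequality is needed beyond Markov's. The same argument gives their bound on the number of falsely selected jumps.
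\end{abstract}

\section{Introduction}\label{intro}
Many high dimensional signals are constant over long stretches and change at a few unknown places. The fused lasso \cite{TSRZK} exploits this by penalizing the differences of neighboring entries, and its Bayesian version \cite{KGGC} gives these differences a Laplace prior. Song and Cheng \cite{SC} proposed heavy-tailed priors, such as the $t$ prior, in its place. They studied the model
\begin{equation}\label{model}
y=\theta^*+\sigma^*z^*,\qquad z^*\sim N(0,I_n),
\end{equation}
where $\sigma^*$ is unknown and the jump set $G^*=\{2\le i\le n:\theta^*_i\neq\theta^*_{i-1}\}$ is small. Their main theorem says that the posterior of $\theta$ contracts at the rate $\sigma^*\sqrt{|G^*|\log n}$. Banerjee and Shen \cite{BS} applied this theorem to signals on graphs, and Banerjee \cite{Ban} obtained the same rate for the horseshoe prior.

The proof in \cite{SC} is adapted from \cite{SL} and belongs to the testing approach \cite{Barron,GGV}. It builds a test from the block means and residual variances of all small partitions. The type II error is bounded uniformly over two kinds of alternatives, those with a wrong mean and those with a wrong variance. The marginal likelihood is bounded below on an event of high probability, and a refinement of a lemma of Barron assembles the pieces. Along the way the proof calls on tail inequalities for noncentral chi-square and binomial variables. More recently, Jeong \cite{Jeong} gave a general treatment of Gaussian models with unknown variance. It combines a local test, constructed in four cases, with covering numbers of a sieve.

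We argue differently. A posterior draw $(\theta,\sigma)$, with residual $z=(y-\theta)/\sigma$, provides a second decomposition of the same data:
\begin{equation}\label{two}
\theta+\sigma z=y=\theta^*+\sigma^*z^*.
\end{equation}
If the data came from the prior, $\theta$ would be close to a step function with few steps, and $z$ would be exactly standard normal. One inequality between densities carries the high probability consequences of these facts over to model (\ref{model}). Then $\theta-\theta^*=\sigma^*z^*-\sigma z$ is both nearly a step function and a difference of two noise vectors. Noise has a small projection on step functions with few steps, so $\theta-\theta^*$ is small. There are no alternatives to distinguish, no type II errors to bound, and no estimator of the variance to analyze.

The ingredients have precedents. Passing from the Bayesian marginal law to the true law at an exponential cost is the idea behind Barron's merging \cite{Barron} and Kleijn's remote contiguity \cite{Kleijn}, where it is combined with tests. Jalal et al.\ \cite{JKDP} analyze posterior sampling in compressed sensing by a related passage from a correct prior to a mismatched one. That a pivot such as $z$ keeps its law at a posterior draw, when the data come from the prior, is the basis of Johnson's model diagnostics \cite{Johnson}. Lower bounds on the marginal likelihood that hold for all data appear in \cite{CSV,MMW}, for sparse priors with known variance. Our prior mass calculation and our union bound over partitions are essentially those of \cite{SC}. What we add is the use of variance inflation to get a bound for all data, and the use of (\ref{two}) in place of the testing argument.

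Section \ref{secmain} states the results and explains the change of measure. Section \ref{end} has some closing comments. The proofs are in the Appendix and rely on none of the works cited.

As for notation, $\|\cdot\|$ is the Euclidean norm and $a_n\prec b_n$ means $a_n/b_n\to0$. We put $\vartheta_1=\theta_1$ and $\vartheta_i=\theta_i-\theta_{i-1}$ for $i\ge2$, define $\vartheta_i^*$ likewise, and abbreviate
\[
k=|G^*|,\qquad L=k\log n,\qquad h=L/n^2,\qquad \epsilon_n=\sqrt{L/n}.
\]

\section{Bayesian fusion via change of measure}\label{secmain}
\subsection{Bayesian modeling}
The prior $\pi$ makes $\sigma,\vartheta_1/\sigma,\dots,\vartheta_n/\sigma$ independent, with
\begin{equation}\label{prior}
\sigma^2\sim\mbox{Inverse-Gamma}(a_\sigma,b_\sigma),\qquad
\vartheta_1/\sigma\sim f_\theta,\qquad
\vartheta_i/\sigma\sim f_\vartheta\quad(i\ge2).
\end{equation}
The shape $a_\sigma$ is fixed. The densities $f_\theta,f_\vartheta$, the scale $b_\sigma$ and the true parameters may all depend on $n$.

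Let $p_{\theta,\sigma}$ be the density of $N(\theta,\sigma^2I_n)$, let $p^*=p_{\theta^*,\sigma^*}$, and let $m(y)=\int p_{\theta,\sigma}(y)\,d\pi$. We write $E^*$ for expectation under (\ref{model}). We work with two laws for the triple $(y,\theta,\sigma)$:
\begin{equation}\label{PQ}
P=p^*(y)\,dy\;\pi(d\theta,d\sigma\,|\,y),\qquad
Q=m(y)\,dy\;\pi(d\theta,d\sigma\,|\,y).
\end{equation}
Under $P$, the data follow (\ref{model}) and $(\theta,\sigma)$ is a posterior draw, so a $P$-probability is an expected posterior probability. By Bayes' formula, $Q=\pi(d\theta,d\sigma)\,p_{\theta,\sigma}(y)\,dy$. Thus under $Q$ the pair $(\theta,\sigma)$ follows the prior, and $z=(y-\theta)/\sigma$ is $N(0,I_n)$. The posterior cancels from the ratio of the two laws: $dP/dQ=p^*(y)/m(y)$.

\subsection{Posterior contraction}\label{seccon}
The following is Theorem 2.1 of \cite{SC}, with an explicit error bound.

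\begin{theorem}[Posterior consistency]\label{thm1}
Consider model (\ref{model}) and prior (\ref{prior}) with $k\prec n/\log n$. Suppose that, for some constant $u>0$,
\begin{align}
&\int_{-h}^{h}f_\vartheta(x)\,dx\ge1-n^{-(1+u)},\tag{C1}\\
&-\log\underline\pi_\vartheta=O(\log n),\quad\mbox{where }
\underline\pi_\vartheta=\inf_{|x|\le\max_{i\ge2}|\vartheta_i^*|/\sigma^*+1}f_\vartheta(x),\tag{C2}\\
&-\log\underline\pi_\theta=O(L),\quad\mbox{where }
\underline\pi_\theta=\inf_{|x|\le|\theta_1^*|/\sigma^*+1}f_\theta(x),\tag{C3}\\
&a_\sigma\log(1/b_\sigma)+b_\sigma/\sigma^{*2}+a_\sigma\log\sigma^{*2}=O(L).\tag{C4}
\end{align}
Then there is a constant $M$ such that, for all large $n$,
\[
E^*\pi\big(\|\theta-\theta^*\|\ge M\sigma^*\sqrt n\,\epsilon_n\,\big|\,y\big)\le e^{-L}.
\]
In particular, this posterior probability tends to zero in $L_1$ and in probability.
\end{theorem}

Note that (C1) forces $k\ge1$, so $\log n\le L\prec n$. The hypotheses are those of \cite{SC}, with two corrections to the display in the arXiv version.

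First, (C1) is printed there with $n^{1+u}$. The minus sign, without which the condition is empty, appears in their proof.

Second, the last term of (C4) is printed with coefficient $a_\sigma+2$. The printed condition implies (C4) whenever $\sigma^*\ge e^{-O(L)}$, since the left side of (C4) is the printed one plus $4\log(1/\sigma^*)$. This covers every regime discussed in \cite{SC}, where $a_\sigma$ is fixed and $|\log\sigma^*|=O(\log n)$. Condition (C4) depends only on $b_\sigma/\sigma^{*2}$, so it allows any noise level. If the printed condition is taken with no restriction on $\sigma^*$, or with none on $a_\sigma$, the conclusion is false. Two examples at the end of the Appendix show this.

The same proof gives Theorem 2.2 of \cite{SC}, on the jumps selected by thresholding. (The inequality defining the selected set is printed there in the reverse direction; we follow their proof.)

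\begin{theorem}[Posterior selection]\label{thm2}
Let $G(\theta,\sigma)=\{i\ge2:|\vartheta_i|/\sigma\ge\epsilon_n/n\}$. Under the conditions of Theorem \ref{thm1} there is a constant $\delta$ such that, for all large $n$,
\[
E^*\pi\big(|G(\theta,\sigma)\setminus G^*|>\delta k\,\big|\,y\big)\le e^{-L}.
\]
\end{theorem}

As observed in \cite{SC}, the $t$ prior meets the conditions when its scale is a sufficiently negative power of $n$.

\begin{corollary}\label{cor}
Let $1\le k\prec n/\log n$. Let $f_\vartheta$ be the $t$ density with $\nu$ degrees of freedom and scale $n^{-c}$, for constants $\nu>0$ and $c>2+1/\nu$. Let $f_\theta$ be the $N(0,\lambda_1)$ density, with $\lambda_1$ bounded away from zero. If
\[
\max_{i\ge2}|\vartheta_i^*|/\sigma^*\le n^{O(1)}\quad\mbox{and}\quad
\theta_1^{*2}/(\lambda_1\sigma^{*2})+\log\lambda_1=O(\log n),
\]
then (C1)--(C3) hold. Hence both theorems apply under (C4).
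\end{corollary}

\section{Final remarks}\label{end}
The unknown variance complicates the construction of tests, but it helps the present proof. No multiple of a normal density dominates a shifted copy of it, whereas a multiple of a slightly wider normal density does. In other words, the R\'enyi divergence of order infinity \cite{EH} becomes finite. Song and Cheng bound the marginal likelihood by integrating over $\sigma^2/\sigma^{*2}\in[1,1+L/n]$. We move this window to $[1+L/n,1+2L/n]$, and the resulting bound holds for every $y$.

The inverse gamma prior enters only through the mass of that window. Both theorems therefore hold, with the same proof, for any prior on $\sigma^2$ that gives the window mass at least $e^{-O(L)}$.

\appendix
\section{Appendix}
The proof of the theorems rests on two lemmas. In both, the conditions of Theorem \ref{thm1} are in force and $n$ is large. In particular $1\le L\le n/2$, so $n^{-2}\le h\le1$.

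\begin{lemma}\label{dom}
There is a constant $C>0$ such that $p^*(y)\le e^{CL}m(y)$ for all $y\in\BR^n$. Hence, by (\ref{PQ}), $P(E)\le e^{CL}Q(E)$ for every event $E$.
\end{lemma}
\begin{proof}
Let $K$ be the set of $(\theta,\sigma)$ with
\[
L/n\le\sigma^2/\sigma^{*2}-1\le2L/n,\qquad|\vartheta_i-\vartheta_i^*|\le\sigma h\quad(1\le i\le n).
\]
On $K$ we have $\|\theta-\theta^*\|^2\le n(n\sigma h)^2=\sigma^2L^2/n\le2L(\sigma^2-\sigma^{*2})$. The triangle and Cauchy--Schwarz inequalities then give, for every $y$,
\[
\frac{\|y-\theta\|^2}{\sigma^2}
\le\frac{\|y-\theta^*\|^2}{\sigma^{*2}}+\frac{\|\theta-\theta^*\|^2}{\sigma^2-\sigma^{*2}}
\le\frac{\|y-\theta^*\|^2}{\sigma^{*2}}+2L.
\]
Also $(\sigma/\sigma^*)^n\le(1+2L/n)^{n/2}\le e^L$. So $p_{\theta,\sigma}\ge e^{-2L}p^*$ on $K$, and $m\ge e^{-2L}\pi(K)\,p^*$.

It remains to bound $\pi(K)$. With $\beta=b_\sigma/\sigma^{*2}$, the prior density of $\sigma^2/\sigma^{*2}$ on $[1,2]$ is at least $2^{-a_\sigma-1}\beta^{a_\sigma}e^{-\beta}/\Gamma(a_\sigma)$, which is $e^{-O(L)}$ by (C4). For $\sigma\ge\sigma^*$, the interval $\vartheta_i^*/\sigma\pm h$ lies in $\{|x|\le|\vartheta_i^*|/\sigma^*+1\}$. By independence and (C1)--(C3),
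\[
\pi(K)\ge\frac Ln\,e^{-O(L)}\cdot2h\underline\pi_\theta\cdot(2h\underline\pi_\vartheta)^k\cdot\big(1-n^{-(1+u)}\big)^n\ge e^{-O(L)}.\qedhere
\]
\end{proof}

A set $G\subset\{2,\dots,n\}$ divides $\{1,\dots,n\}$ into $|G|+1$ blocks, by cutting between $i-1$ and $i$ for each $i\in G$. Let $H_G$ replace each coordinate of a vector by the mean of its block. This is an orthogonal projection of rank $|G|+1$.

\begin{lemma}\label{noise}
Fix $A>0$ and an integer $J\ge1$, and put $D=2\sqrt{A+2J}$. Call $z\in\BR^n$ \emph{typical} if
\[
\sqrt n/2\le\|z\|\le2\sqrt n\qquad\mbox{and}\qquad\|H_Gz\|\le D\sqrt L\ \mbox{ whenever }|G|\le Jk.
\]
A $N(0,I_n)$ vector is typical with probability at least $1-2e^{-AL}$.
\end{lemma}
\begin{proof}
Apply Markov's inequality to $Ee^{t\chi^2_d}=(1-2t)^{-d/2}$ with $t=1/4$ and $t=-3/2$:
\[
\Pr(\chi_d^2>x)\le2^{d/2}e^{-x/4},\qquad\Pr(\chi_n^2<n/4)\le(e^{3/8}/2)^n.
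\]
The first requirement thus fails with probability at most $(\sqrt2/e)^n+(e^{3/8}/2)^n$, which is below $e^{-AL}$ because $L\prec n$. The second involves at most $n^{Jk}=e^{JL}$ projections, each of rank at most $2Jk$. It fails with probability at most $e^{JL}2^{Jk}e^{-D^2L/4}\le e^{-AL}$.
\end{proof}

\medskip
{\noindent\bf Proof of Theorems \ref{thm1} and \ref{thm2}}
\smallskip

Take $A=C+2$, $\delta=\lceil A/u\rceil$ and $J=\delta+1$. Put $S=\{i\ge2:|\vartheta_i|>\sigma h\}$, and let $z,z^*$ be the residuals in (\ref{two}). Consider the event
\[
\Omega=\{|S|\le\delta k,\ \ z\mbox{ is typical},\ \ z^*\mbox{ is typical}\}.
\]
Under $Q$ the parameters follow the prior, so (C1) and a union bound give
\[
Q(|S|>\delta k)\le\binom n{\delta k}n^{-(1+u)\delta k}\le n^{-u\delta k}\le e^{-AL}.
\]
Moreover $z$ is standard normal under $Q$, and $z^*$ is standard normal under $P$. By the two lemmas,
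\begin{equation}\label{bad}
P(\Omega^c)\le e^{CL}\cdot3e^{-AL}+2e^{-AL}\le5e^{-2L}\le e^{-L}.
\end{equation}
Since $\epsilon_n/n>\epsilon_n^2/n=h$, we have $G(\theta,\sigma)\subset S$. So (\ref{bad}) proves Theorem \ref{thm2}.

Now suppose that $\Omega$ occurs, and let $G=S\cup G^*$. Then $|G|\le Jk$ and $H_G\theta^*=\theta^*$. Within a block of $G$, the coordinates of $\theta$ differ by at most $n\sigma h$, so $\|\theta-H_G\theta\|\le n^{3/2}\sigma h\le\sigma\sqrt L$. By (\ref{two}),
\begin{equation}\label{tri}
\|\theta-\theta^*\|=\|(\theta-H_G\theta)+\sigma^*H_Gz^*-\sigma H_Gz\|\le(D+1)(\sigma+\sigma^*)\sqrt L.
\end{equation}
For large $n$ we have $(D+1)\sqrt L\le\sqrt n/4$. Using (\ref{two}) once more,
\[
\frac{\sigma\sqrt n}2\le\|\sigma z\|\le\|\sigma^*z^*\|+\|\theta-\theta^*\|\le2\sigma^*\sqrt n+\frac{(\sigma+\sigma^*)\sqrt n}4,
\]
that is, $\sigma\le9\sigma^*$. Hence (\ref{tri}) gives $\|\theta-\theta^*\|\le10(D+1)\sigma^*\sqrt L$ on $\Omega$. As $\sqrt L=\sqrt n\,\epsilon_n$, Theorem \ref{thm1} follows from (\ref{bad}) with $M=11(D+1)$.\qed

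\bigskip
{\noindent\bf Proof of Corollary \ref{cor}}
\smallskip

We have $f_\vartheta(x)=c_\nu n^c(1+n^{2c}x^2/\nu)^{-(\nu+1)/2}$ for a constant $c_\nu$. Since $h\ge n^{-2}$, the mass outside $[-h,h]$ is $O(n^{-\nu(c-2)})$. This gives (C1) for any $0<u<\nu(c-2)-1$. For $|x|\le n^{O(1)}$ the density is at least $n^{-O(1)}$, which is (C2). Finally, $-\log\underline\pi_\theta\le(\theta_1^{*2}/\sigma^{*2}+1)/\lambda_1+\frac12\log\lambda_1+1=O(\log n)$, which gives (C3).\qed

\bigskip
{\noindent\bf Two examples concerning condition (C4)}
\smallskip

These examples support the comments in Section \ref{seccon} and are not used in the proofs above. Let $\theta^*=(0,\dots,0,\sigma^*)$, let $f_\theta$ be standard normal, and let $f_\vartheta$ be Cauchy with scale $n^{-4}$. Then $k=1$, and (C1)--(C3) hold by Corollary \ref{cor}.

Given $y,\sigma,\vartheta_2,\dots,\vartheta_n$, the variable $\theta_1$ is normal with variance $\sigma^2/(n+1)$. The event $\|\theta-\theta^*\|\le r$ confines it to an interval of length at most $2r/\sqrt n$, which has conditional probability at most $r/\sigma$ for $n\ge2$. Next, write the Cauchy law as a scale mixture of normals. Given $y$, $\theta$ and the mixing variables, $\sigma^2$ is inverse gamma with shape $a_\sigma+n$ and scale at least $b_\sigma$. So $E(\sigma^{-2}|y)\le(a_\sigma+n)/b_\sigma$, and for every $y$ and $M$,
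\begin{equation}\label{neg}
\pi\big(\|\theta-\theta^*\|\le M\sigma^*\sqrt{\log n}\,\big|\,y\big)\le M\sqrt{\frac{\sigma^{*2}(a_\sigma+n)\log n}{b_\sigma}}.
\end{equation}
Consider the choices
\[
\mbox{(i)}\ \ a_\sigma=1,\ \sigma^{*2}=e^{-n^2/2},\ b_\sigma=n^2\sigma^{*2};\qquad
\mbox{(ii)}\ \ a_\sigma=e^n/n,\ \sigma^*=1,\ b_\sigma=e^n.
\]
The expression $a_\sigma\log(1/b_\sigma)+b_\sigma/\sigma^{*2}+(a_\sigma+2)\log\sigma^{*2}$ printed in \cite{SC} equals $-2\log n$ in (i) and $0$ in (ii), so it is $O(L)$ in both. Yet in both the right side of (\ref{neg}) tends to zero for every $M$, and contraction fails.

\begin{thebibliography}{99}

\bibitem{Ban}
S.~Banerjee.
\newblock Horseshoe shrinkage methods for Bayesian fusion estimation.
\newblock {\em arXiv:2102.07378}, 2021.

\bibitem{BS}
S.~Banerjee and W.~Shen.
\newblock Graph signal denoising using $t$-shrinkage priors.
\newblock {\em arXiv:2012.13696}, 2020.

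\bibitem{Barron}
A.~Barron.
\newblock Information-theoretic characterization of Bayes performance and the choice of priors in parametric and nonparametric problems.
\newblock In {\em Bayesian Statistics 6}, pages 27--52, 1998.

\bibitem{CSV}
I.~Castillo, J.~Schmidt-Hieber, and A.W. van~der Vaart.
\newblock Bayesian linear regression with sparse priors.
\newblock {\em Annals of Statistics}, 43:1986--2018, 2015.

\bibitem{GGV}
S.~Ghosal, J.K. Ghosh, and A.W. van~der Vaart.
\newblock Convergence rates of posterior distributions.
\newblock {\em Annals of Statistics}, 28:500--531, 2000.

\bibitem{JKDP}
A.~Jalal, S.~Karmalkar, A.G. Dimakis, and E.~Price.
\newblock Instance-optimal compressed sensing via posterior sampling.
\newblock {\em arXiv:2106.11438}, 2021.

\bibitem{Jeong}
S.~Jeong.
\newblock $L_2$-norm posterior contraction in Gaussian models with unknown variance.
\newblock {\em arXiv:2506.00401}, 2025.

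\bibitem{Johnson}
V.E. Johnson.
\newblock Bayesian model assessment using pivotal quantities.
\newblock {\em Bayesian Analysis}, 2:719--733, 2007.

\bibitem{Kleijn}
B.J.K. Kleijn.
\newblock On the frequentist validity of Bayesian limits.
\newblock {\em arXiv:1611.08444}, 2016.

\bibitem{KGGC}
M.~Kyung, J.~Gill, M.~Ghosh, and G.~Casella.
\newblock Penalized regression, standard errors, and Bayesian lassos.
\newblock {\em Bayesian Analysis}, 5:369--411, 2010.

\bibitem{MMW}
R.~Martin, R.~Mess, and S.G. Walker.
\newblock Empirical Bayes posterior concentration in sparse high-dimensional linear models.
\newblock {\em arXiv:1406.7718}, 2014.

\bibitem{SC}
Q.~Song and G.~Cheng.
\newblock Bayesian fusion estimation via t-shrinkage.
\newblock {\em arXiv:1812.10594}, 2018.

\bibitem{SL}
Q.~Song and F.~Liang.
\newblock Nearly optimal Bayesian shrinkage for high-dimensional regression.
\newblock {\em Science China Mathematics}, 66:409--442, 2023.

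\bibitem{TSRZK}
R.~Tibshirani, M.~Saunders, S.~Rosset, J.~Zhu, and K.~Knight.
\newblock Sparsity and smoothness via the fused lasso.
\newblock {\em Journal of the Royal Statistical Society, Series B}, 67:91--108, 2005.

\bibitem{EH}
T.~van Erven and P.~Harremo\"es.
\newblock R\'enyi divergence and Kullback--Leibler divergence.
\newblock {\em IEEE Transactions on Information Theory}, 60:3797--3820, 2014.

\end{thebibliography}

\end{document}
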